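# One Spanning Tree or Two? Outliers in Maximum Split Clustering on 3-Connected Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N$ entities be given, together with their dissimilarities and a contiguity graph $H$. Each spanning tree of $H$ yields a dendrogram of partitions into connected clusters. For any required split some spanning tree is optimal, but this tree changes with the split. We ask how many trees are needed to serve all values of the split at once. In the worst case, a fixed number $r$ of trees loses a factor $\Theta(N^{1/(r+1)})$ in the number of clusters. The answer is quite different when $H$ is 3-connected and the number of clusters is compared with the number of outliers, i.e., of singleton clusters of single linkage. If $H$ is also planar, a $\Theta(N^2)$ algorithm finds two trees such that, at every threshold, one of them keeps at least $1/32$ of the outliers as clusters. The best single tree loses a factor $\Theta(\log N/\log\log N)$ in the worst case. When single linkage never has more than one non-singleton cluster, the same bounds hold with respect to the optimal number of connected clusters. Up to constants, both results extend to 3-connected graphs on any fixed surface, and the second one to those without a $K_h$ minor. For the latter graphs, the number of trees needed for a bounded loss lies between $h/2-2$ and $O(h\log\log h)$.

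**Keywords:** Constrained clustering; Contiguity; Dendrogram; Spanning tree; Split.

## 1 Introduction

The split of a partition is the least dissimilarity between two entities placed in different clusters. Without constraints, one dendrogram, that of single linkage, contains a partition of maximum split for every number of clusters (Delattre and Hansen 1980). The user can thus choose the level of detail after the computation. For other criteria the optimal partitions are not nested, and the loss caused by nesting has been studied for the radius and the diameter (Dasgupta and Long 2005; Arutyunova and Röglin 2022).

Hansen, Jaumard, Meyer, Simeone and Doring (2003) maximize the split when every cluster must be connected in a contiguity graph $H$. The problem is NP-hard. If $H$ is a tree, their algorithm CTREE solves it in $\Theta(N^2)$ time and again produces a dendrogram. Moreover, for a given number of clusters, $H$ can be replaced by one of its spanning trees without loss (Maravalle and Simeone 1995). The heuristics PATHTREE and DISTREE of Hansen *et al.* go further and use one spanning tree for all numbers of clusters. These authors finally recommend running two heuristics and keeping the better result. This raises a question which does not seem to have been considered: how good can one spanning tree be at all thresholds simultaneously, and what is gained by a second one?

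Without assumptions, any fixed number of trees loses a power of $N$. We therefore consider 3-connected graphs and concentrate on the *outliers*, the entities which single linkage leaves alone at a given threshold. Under the chaining effect, where one cluster absorbs the entities in turn, they account for all clusters but one. We obtain the following results for 3-connected $H$ and arbitrary dissimilarities.

* If $H$ is planar, two trees suffice: at every threshold, one of them keeps at least $1/32$ of the outliers. A positive fraction is also kept on any fixed surface (Theorem 1).
* If $H$ has no $K_h$ minor, $O(h\log\log h)$ trees suffice for a positive fraction, and at least $h/2-2$ may be necessary (Theorem 2).
* If $H$ has no $K_h$ minor and $h$ is fixed, one tree keeps a fraction $\Omega(\log\log N/\log N)$, counting the main cluster. Another tree keeps a constant fraction less $\log_2N$ (Theorem 3). Both orders are best possible, already for planar graphs (Theorem 4).

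The closest earlier work concerns a single threshold. Bradshaw, Masařík and Stacho (2022) define the *robust connectivity* of a graph as the largest fraction of an arbitrary vertex set that can always be made leaves of a spanning tree. Bradshaw, Masařík, Novotná and Stacho (2022) bound it from below by a constant for 3-connected planar graphs, and by $\Omega(g^{-1/3})$ for 3-connected graphs of Euler genus $g$. Fractional packings of connected dominating sets are also related (Ene, Korula and Vakilian 2013; Censor-Hillel, Ghaffari and Kuhn 2014). In these results the tree may change with the vertex set. Here the same one or two trees must serve every initial segment of an ordering of the vertices.

Section 2 states the problem. Section 3 translates it into graph-theoretic terms and settles the unrestricted case. The algorithm with two trees is given in Section 4. Graphs with an excluded minor are treated in Section 5, and a single tree in Section 6. Section 7 concludes.

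## 2 Problem statement

We identify the entities with the vertices of a connected simple graph $H=(V,E)$, where $N=|V|\ge4$. The matrix $D=(d_{uv})$ of dissimilarities is symmetric and nonnegative. A partition of $V$ is *connected* if each cluster induces a connected subgraph. The partition with one cluster has infinite split.

For a connected spanning subgraph $G$ of $H$ and a threshold $s\ge0$, let $m_G(s)$ be the largest number of clusters in a partition which is connected in $G$ and has split at least $s$. We write $m(s)$ for $m_H(s)$. The *loss* of spanning trees $\hat H_1,\ldots,\hat H_r$ is

$$\max_{s\ge0}\ \frac{m(s)}{\max_i m_{\hat H_i}(s)},$$

and $\rho_r(H,D)$ is the smallest loss of $r$ spanning trees. The trees may depend on $D$.

The *single-linkage clusters* at threshold $s$ are the components of the graph formed by the pairs with $d_{uv}<s$. Their number is an upper bound on $m(s)$. Let $a(v)=\min_{u\ne v}d_{uv}$. The set of *outliers* at threshold $s$ and its size are

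$$X(s)=\{v: a(v)\ge s\},\qquad t(s)=|X(s)|.$$

Number the vertices so that $a(v_1)\ge\cdots\ge a(v_N)$. Then every $X(s)$ is a *prefix* $\{v_1,\ldots,v_t\}$. We call $D$ *chained* if, at every threshold, at most one single-linkage cluster is not a singleton. In that case

$$m(s)\le t(s)+1,\tag{1}$$

so that guarantees in terms of $t(s)$ become bounds on $\rho_r$.

Connected graphs are nonempty by convention. A graph is *3-connected* if it has at least four vertices and stays connected when at most two are deleted. A *cut vertex* of a connected graph is a vertex whose deletion leaves at least two components. A *minor* is obtained by deletions and edge contractions. For every $h$ there is an integer $\delta=\delta(h)\ge1$ such that each simple graph without a $K_h$ minor has a vertex of degree at most $\delta$ (Mader 1967). The largest chromatic number $\chi_h$ of such a graph is thus at most $\delta+1$. It is also $O(h\log\log h)$ (Delcourt and Postle 2025).

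## 3 Leaf sets and some preliminary results

We first check that nothing is lost by using spanning trees in place of arbitrary dendrograms.

**Proposition 1** *For a spanning tree $\hat H$, the values $m_{\hat H}(s)$ are attained by nested partitions. Conversely, for any nested family of connected partitions of $H$, there is a spanning tree in which all of them are connected.*

**Proof:** Delete from $\hat H$ each edge that lies on no tree path joining a pair with $d_{uv}<s$. The components form the finest connected partition of $\hat H$ with split at least $s$, and they get coarser as $s$ grows. Conversely, take spanning trees of the clusters of the finest partition, and extend this forest through the coarser partitions up to $V$. ∎

**Definition 1** *A set $Y\subseteq V$ is a* leaf set *if $H-Y$ is connected and each vertex of $Y$ has a neighbour outside $Y$.*

Every subset of a leaf set is a leaf set. For a leaf set $Y$, let $\hat H_Y$ be a spanning tree of $H-Y$ to which the vertices of $Y$ are attached as leaves. Making each vertex of $Y\cap X(s)$ a cluster, and the rest one more cluster, gives

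$$m_{\hat H_Y}(s)\ge1+|Y\cap X(s)|.\tag{2}$$

We therefore seek leaf sets which have large intersections with all prefixes. Our lower bounds use the following observation.

**Proposition 2** *Let $X_1\subset\cdots\subset X_L\subset V$ with $|V\setminus X_L|\ge2$. There are a chained $D$ and thresholds $s_1>\cdots>s_L>0$ such that $X(s_j)=X_j$ and*

$$m(s_j)=1+\max\{|Y|:Y\subseteq X_j,\ H-Y\text{ connected}\}.$$

*For each spanning tree $\hat H$, there are sets $Y_1(\hat H)\subseteq\cdots\subseteq Y_L(\hat H)$ such that $Y_j(\hat H)\subseteq X_j$, $\hat H-Y_j(\hat H)$ is connected, and $m_{\hat H}(s_j)=1+|Y_j(\hat H)|$.*

**Proof:** Put $\omega(v)=1+|\{j:v\in X_j\}|$, $d_{uv}=\max(\omega(u),\omega(v))$ for $u\ne v$, and $s_j=L-j+2$. Then $D$ is chained, and $d_{uv}<s_j$ exactly when $u,v\notin X_j$. So a partition has split at least $s_j$ exactly when one cluster contains $V\setminus X_j$. The other clusters may as well be singletons. In a tree, take for $Y_j(\hat H)$ the vertices outside the smallest subtree containing $V\setminus X_j$. ∎

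**Proposition 3** *For all $H$ and $D$, $\rho_r(H,D)\le N^{1/(r+1)}$. For fixed $r$, this order is attained by cycles with chained $D$. It is also attained by 3-connected planar graphs with unrestricted $D$.*

**Proof:** Let $\lambda=N^{1/(r+1)}$. For $j=1,\ldots,r$, take a connected partition with $\lceil\lambda^j\rceil$ clusters and maximum split, and a spanning tree $\hat H_j$ in which it is connected. Merging adjacent clusters does not decrease the split. Hence $m(s)\ge\lambda^j$ implies $m_{\hat H_j}(s)\ge\lambda^j$. As every tree gives at least one cluster and $m(s)\le\lambda^{r+1}$, the loss is at most $\lambda$.

Now let $\lambda\ge2$ be an integer. Form a cycle from $r+1$ runs of $\lambda,\lambda^2,\ldots,\lambda^{r+1}$ vertices, with one further vertex between any two consecutive runs. Apply Proposition 2 with $X_j$ the union of the first $j$ runs. For any spanning tree, $Y_{r+1}(\hat H)$ lies within one run. Given $r$ trees, some run $j$ is thus used by none of them. At $s_j$ each tree gives at most $1+\lambda^{j-1}$ clusters, whereas $m(s_j)\ge1+\lambda^j$. The loss is at least $\lambda/2$.

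Finally, take the prism over this cycle, which is 3-connected and planar. Give dissimilarity 0 to the two copies of each vertex, and let the other pairs inherit theirs. The connected partitions of positive split correspond to those of the cycle. By Proposition 1, the loss is again at least $\lambda/2$. ∎

This explains why we assume 3-connectivity and count outliers from now on. We shall also need a standard fact on sparse graphs (see, e.g., Gajarský *et al.* 2017).

**Lemma 1** *Let $G$ have no $K_h$ minor and let $X\subseteq V(G)$. The vertices outside $X$ have at most $(\delta+2^\delta)|X|$ distinct nonempty neighbourhoods in $X$.*

**Proof:** Keep one vertex for each neighbourhood, and start from the edgeless graph on $X$. Examine the kept vertices in turn. If the current one has two neighbours in $X$ not yet joined, join one such pair. The resulting graph $\Gamma$ is a minor of $G$. Deleting vertices of degree at most $\delta$ one at a time shows that $\Gamma$ has at most $\delta|X|$ edges and $2^\delta|X|$ nonempty cliques. Each kept vertex either created an edge or has a clique of $\Gamma$ as its neighbourhood. ∎

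## 4 Two trees for graphs on a surface

The algorithm below builds two disjoint leaf sets. Each entity, starting with the most isolated one, goes to the first set that can accept it.

**Algorithm TWOTREES**

**Step 1. Initialization**
Rank the vertices so that $a(v_1)\ge\cdots\ge a(v_N)$; $A\leftarrow\emptyset$; $B\leftarrow\emptyset$;

**Step 2. First fit**
**For** $i=1,\ldots,N$ **do**
  **If** $A\cup\{v_i\}$ is a leaf set **then** add $v_i$ to $A$
  **else if** $B\cup\{v_i\}$ is a leaf set **then** add $v_i$ to $B$
**EndFor**;

**Step 3. Dendrograms**
Apply CTREE to $\hat H_A$ and to $\hat H_B$.

A few vertices in $A$ can cause almost all later vertices to be refused by $A$, as happens with the hub of a wheel. We show that few vertices can be refused by both sets.

**Lemma 2** *Let $H$ be 3-connected, let $H-B$ be connected, and let $R$ be a set of cut vertices of $H-B$. Then $H-B$ contains at least $|R|/4$ vertex-disjoint paths, possibly without edges, each going from a vertex of $R$ to a vertex adjacent to $B$.*

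**Proof:** Choose a vertex $o$ of $H-B$ which is not a cut vertex. For $x\in R$, let $U_x$ consist of $x$ and the vertices which $x$ separates from $o$ in $H-B$. This set is connected and has at least two vertices. In $H-B$, its only vertex with neighbours outside it is $x$. Any two of these sets are nested or disjoint, so inclusion defines a rooted forest on $R$.

If $x$ has no child, then $U_x$ is adjacent to $B$. Otherwise $x$ would be a cut vertex of $H$.

Suppose that $x$ has a unique child $x'$, and $x'$ a unique child $x''$. The set $U_x\setminus U_{x''}$ is connected. Indeed, each of its vertices has a path to $o$ in $H-B$ avoiding $U_{x''}$, and this path stays in $U_x$ until it reaches $x$. The set is also adjacent to $B$. Otherwise $\{x,x''\}$ would separate $x'$ from $o$ in $H$.

Let the forest have $\ell$ childless vertices, and $b\le\ell$ vertices with at least two children. The vertices with exactly one child form at most $\ell+b$ maximal chains. Divide each chain into consecutive pairs $(x,x')$, with at most one vertex left over, and let $p$ be the total number of pairs. Then

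$$|R|\le2(\ell+b)+2p\le4(\ell+p).$$

The $\ell+p$ connected sets associated above with the childless vertices and the pairs are disjoint. Each meets $R$ and is adjacent to $B$, so each contains a path as required. ∎

For $S\subseteq V$, let $z(S)$ be the largest number of disjoint connected subsets of $V\setminus S$ having at least three neighbours in $S$ each.

**Proposition 4** *Let $H$ be 3-connected, and let $A,B$ be disjoint sets such that $H-A$ and $H-B$ are connected. Put $S=A\cup B$. The set $R$ of vertices which are cut vertices of both $H-A$ and $H-B$ satisfies*

$$|R|\le6|S|+4z(S).$$

**Proof:** We may assume $|B|\le|A|$ and $R\ne\emptyset$, so that $B\ne\emptyset$. Take the paths of Lemma 2 and discard those which meet $A$. At least $|R|/4-|A|$ remain. Denote by $P_x$ the one which starts at $x\in R$.

Join the last vertex of each $P_x$ to one of its neighbours in $B$. Together with $B$, this gives a forest in $H-A$ with $|B|$ components, in which every starting vertex $x$ has degree one. Since $H-A$ is connected, we can extend the forest to a tree $F$ of $H-A$ by adding $|B|-1$ paths in turn. Each added path joins two components of the current forest and meets that forest only at its ends. Hence the set $Z$ of starting vertices which are still leaves of $F$ satisfies

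$$|Z|\ge|R|/4-|A|-2|B|\ge|R|/4-\tfrac32|S|.$$

Let $x\in Z$. The tree $F-x$ is connected and $x$ is a cut vertex of $H-A$. So some component $K_x$ of $H-A-x$ is disjoint from $F$. It is a component of $H-A-V(F)$ whose only neighbour in $F$ is $x$. In particular, the sets $K_x$ are pairwise disjoint.

The neighbours of $K_x$ in $H$ lie in $A\cup\{x\}$ and separate $K_x$ from $B$. By 3-connectivity, at least two of them are in $A$. The sets $V(P_x)\cup K_x$, for $x\in Z$, are therefore disjoint connected subsets of $V\setminus S$, each with at least two neighbours in $A$ and one in $B$. Thus $|Z|\le z(S)$. ∎

**Theorem 1** *Let $H$ be 3-connected and embeddable in a surface of Euler genus $g$. For every $D$ and every $s$, the trees of* TWOTREES *satisfy*

$$\max\big(m_{\hat H_A}(s),\,m_{\hat H_B}(s)\big)\ge1+\frac{t(s)-8g}{32}.$$

*If $H$ is 3-connected and has no $K_{3,k}$ minor, the left-hand side is at least $1+c_k\,t(s)$, where $c_k>0$ depends only on $k$.*

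**Proof:** Consider $A$, $B$ and $S=A\cup B$ just after the prefix $X(s)$ has been processed. Let $x\in X(s)\setminus S$. Both sets refused $x$ and have only grown since. So neither $A\cup\{x\}$ nor $B\cup\{x\}$ is a leaf set.

The first failure means that $x$ is a cut vertex of $H-A$, or that $x$ is the only neighbour outside $A$ of some vertex of $A$. The latter happens for at most $|A|$ vertices $x$. The same holds for $B$. By Proposition 4,

$$t(s)\le|S|+|S|+\big(6|S|+4z(S)\big)=8|S|+4z(S).$$

Contract each of the $z=z(S)$ connected sets to a vertex, and keep only the edges between these vertices and $S$. This gives a simple bipartite minor of $H$ with $z+|S|$ vertices and at least $3z$ edges. If $z\ge1$, Euler's formula yields $3z\le2(z+|S|-2+g)$. In all cases $z\le2|S|+2g$, so that $t(s)\le16|S|+8g$. One of $A,B$ has at least $|S|/2$ vertices, and the first assertion follows from (2).

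If $H$ has no $K_{3,k}$ minor, at most $k-1$ contracted vertices have the same neighbourhood in $S$. Lemma 1 with $h=k+3$ gives $z\le(k-1)(\delta+2^\delta)|S|$, and we conclude in the same way. ∎

By (1), $\rho_2(H,D)\le32$ for 3-connected planar $H$ and chained $D$. A graph of Euler genus $g$ has no $K_{3,2g+3}$ minor, so $\rho_2$ is likewise bounded on each surface.

Each test of Step 2 takes $O(|E|)$ time, and $|E|=O(N)$ for fixed $g$ or $k$. The whole algorithm then has the same complexity $\Theta(N^2)$ as CTREE.

**Remark 1.** Chaining is not needed at all thresholds for an approximation guarantee. Let $H$ be 3-connected and planar. At any threshold where a fraction $\theta>0$ of the single-linkage clusters are singletons, the better of the two trees gives at least $\theta\,m(s)/32$ clusters.

## 5 Graphs with an excluded minor

If only a complete minor is excluded, two trees no longer suffice, but a bounded number do. The construction uses a variant of Tutte's (1963) argument on non-separating paths.

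**Lemma 3** *Let $H$ be 3-connected, let $Z\subset V$ be nonempty, and let $C$ be a component of $H-Z$. Let $x$ and $y$ be vertices of $C$ adjacent to $Z$, possibly equal. Then $C$ contains an induced path $P$ from $x$ to $y$ such that every component of $C-P$ is adjacent to $Z$.*

**Proof:** Call a component of $C-P$ *good* if it is adjacent to $Z$, and *bad* otherwise. Choose the induced path $P$ so that the union $K$ of the good components is largest, and suppose that a bad component exists. Then $x\ne y$, since $H$ has no cut vertex. Call a vertex of $P$ a *foot* if it is adjacent to $Z\cup K$. Both ends of $P$ are feet.

Suppose a bad component has neighbours on $P$ strictly on both sides of a foot $w$. Then $C$ contains a path from $x$ to $y$ avoiding $K\cup\{w\}$. A shortest such path is induced, and its good components contain $K\cup\{w\}$. This contradicts the choice of $P$.

So the neighbours of each bad component lie on a subpath joining two consecutive feet. Fix one bad component and such a subpath, with ends $w,w'$. Take the inner vertices of this subpath and all bad components whose neighbours lie on it. They form a nonempty set whose only possible neighbours are $w$ and $w'$. These two vertices separate it from $Z$, a contradiction. ∎

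**Theorem 2**

*(a) The vertex set of a 3-connected graph without a $K_h$ minor can be partitioned into at most $2\chi_h$ leaf sets. Consequently, for every $D$ and $s$, one of the corresponding trees gives at least $1+t(s)/(2\chi_h)$ clusters.*

*(b) For all positive integers $r$ and $\lambda$, there are a 3-connected graph $H$ without a $K_{2r+5}$ minor and a chained $D$ such that $\rho_r(H,D)>\lambda$.*

**Proof:** (a) We partition $V$ into induced paths $P_1,P_2,\ldots$, keeping each component of the uncovered part adjacent to at least two of the paths. Start with two adjacent vertices as $P_1$ and $P_2$. At step $i\ge3$, take an uncovered component $C$, two distinct paths $P_{f(i)},P_{f'(i)}$ adjacent to it, and vertices $x,y$ of $C$ adjacent to them respectively. Let $P_i$ be given by Lemma 3, with $Z$ the covered set. Every component of $C-P_i$ is adjacent to $P_i$ and to an earlier path, as required.

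Put $f(2)=1$. The pairs $\{i,f(i)\}$ form a tree on the indices. Let $I_0,I_1$ be its bipartition. For $e=0,1$, define a graph $Q_e$ on $I_e$ by joining $i$ and $j$ when $P_i$ and $P_j$ are adjacent, or when $\{i,j\}=\{f(\ell),f'(\ell)\}$ for some $\ell\ge3$. Then $Q_e$ is a minor of $H$: for each $i\in I_e$, contract $P_i$ together with all $P_\ell$ such that $f(\ell)=i$. So $Q_0$ and $Q_1$ can each be partitioned into at most $\chi_h$ stable sets.

It remains to show that $Y=\bigcup_{i\in J}V(P_i)$ is a leaf set whenever $J$ is stable in $Q_e$. The indices 1 and 2 are not both in $J$. Neither are $f(\ell)$ and $f'(\ell)$, for any $\ell\ge3$. By induction on the index, the paths outside $J$ thus have a connected union. Moreover, a vertex of $P_i$ with $i\in J$ has degree at least three, so it has a neighbour on another path $P_j$. Since $J$ is stable, $j\notin J$. The last assertion of (a) follows from (2).

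(b) We build a rooted forest with $2r+1$ levels. A *family* is the set of roots, or the set of children of a vertex above the last level. Create the families $\Phi_1,\ldots,\Phi_L$ level by level, with

$$|\Phi_j|=\lambda\,(1+|\Phi_1|+\cdots+|\Phi_{j-1}|).$$

To form $H$, start from a triangle and join every vertex of the forest to its three corners. Then, for every three vertices lying on one root-to-leaf path of the forest, add a new vertex adjacent to these three.

The graph $H$ arises from $K_4$ by repeatedly adding vertices of degree three, so it is 3-connected. It has a tree decomposition with two kinds of bags: the triangle together with a forest vertex and its ancestors, and an added vertex together with its neighbours. All bags have at most $2r+4$ vertices, so there is no $K_{2r+5}$ minor.

Apply Proposition 2 with $X_j=\Phi_1\cup\cdots\cup\Phi_j$. The graph $H-\Phi_j$ is connected, so $m(s_j)>|\Phi_j|$. A tree whose set $Y_j$ misses $\Phi_j$ gives at most $|\Phi_j|/\lambda$ clusters at $s_j$. Hence, if $r$ trees have loss at most $\lambda$, every family meets $Y_L(\hat H_i)$ for some $i$.

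Choose such a vertex among the roots, then one among its children, and so on. Of the $2r+1$ vertices obtained, three belong to the same $Y_L(\hat H_i)$. The vertex added for these three is isolated in $H-Y_L(\hat H_i)$. This graph is connected and contains the triangle, a contradiction. ∎

**Remark 2.** The proof also gives the order of the robust connectivity in this class. A graph without a $K_h$ minor has fractional chromatic number at most $2(h-1)$ (Reed and Seymour 1998). Weight each index $i$ by $|V(P_i)\cap X|$ and apply this to the heavier of $Q_0,Q_1$. It follows that every $X$ contains a leaf set of size at least $|X|/(4(h-1))$. Conversely, take a clique $X$ of $h-1\ge4$ vertices and add a vertex of degree three on each triple. This 3-connected graph has no $K_h$ minor, and no leaf set contains three vertices of $X$.

## 6 A single tree

### 6.1 Construction

With one tree, the leaves chosen for a short prefix must not obstruct the longer ones. We first show that the obstruction is bounded by an additive weight of small average. We then control these weights for all longer prefixes at once.

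**Lemma 4** *Let $H$ be connected without a $K_h$ minor, and let $X\subseteq V$ be nonempty. Put $\beta=6\delta(1+2\delta+2^{\delta+1})$. There are nonnegative weights $w$ on $X$, with total $w(X)\le\beta|X|$, which have the following property. For any disjoint leaf sets $Y,Y'\subseteq X$, there is $W\subseteq Y'$ such that $Y\cup W$ is a leaf set and $|W|\ge|Y'|-w(Y)$.*

**Proof:** Contract each component of $H-X$ to a vertex. If more than two contracted vertices have the same neighbourhood, delete all but two of them. Call the resulting simple graph $G$.

A subset of $X$ is a leaf set in $G$ if and only if it is one in $H$. This is clear for the contractions. A deleted vertex can be replaced by a retained copy in any path. Conversely, if the complement of the subset is connected in $G$, the two retained copies have a neighbour in it, and so do the deleted ones.

By Lemma 1, $G$ has at most $(1+2\delta+2^{\delta+1})|X|$ vertices, and at most $\delta$ times as many edges. So $w(x)=3\deg_G(x)$ satisfies $w(X)\le\beta|X|$.

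We now work in $G$ and may assume $Y\ne\emptyset$. Put $\Delta=w(Y)/3$. Let $W_0$ consist of the vertices of $Y'$ not adjacent to $Y$, so that $|W_0|\ge|Y'|-\Delta$. Let $U=V(G)\setminus(Y\cup W_0)$. Both $Y$ and $W_0$ are leaf sets and no edge joins them, so each of their vertices has a neighbour in $U$. Since $G-W_0$ is connected, every component induced by $U$ is adjacent to $Y$. There are thus at most $\Delta$ components.

We join them by the argument of Duchet and Meyniel (1982). The graph $G-Y$ is connected, and each of its vertices is in $U$ or adjacent to $U$. Hence a shortest path of $G-Y$ between two different components has at most two inner vertices. Move these from $W_0$ to $U$, and repeat. After at most $2\Delta$ vertices have been moved, $U$ is connected. Take for $W$ what is left of $W_0$. ∎

**Proposition 5** *For every $h$ there is $\gamma>0$ such that the following holds. Let $H$ be 3-connected without a $K_h$ minor. Let $X_1\subset\cdots\subset X_L$ be nonempty vertex sets, each at least twice as large as the previous one. Then some leaf set $Y$ satisfies*

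$$|Y\cap X_j|\ge\gamma|X_j|-L\qquad(j=1,\ldots,L).$$

**Proof:** Put $\alpha=1/(2\delta+2)$, $\varepsilon=\alpha/(4\beta)$ and $\gamma=\varepsilon\alpha/4$. Let $w_k$ be the weights of Lemma 4 for $X_k$. Starting from $X_0=Y_0=\emptyset$, we build increasing leaf sets $Y_j\subseteq X_j$ such that $|Y_j|\ge\gamma|X_j|-L$ and

$$w_k(Y_j)\le\varepsilon\,w_k(X_j)\qquad\text{for all }k>j.\tag{3}$$

Suppose $Y_{j-1}$ is known. By Theorem 2(a), $X_j\setminus X_{j-1}$ contains a leaf set $Y'$ with $|Y'|\ge\alpha|X_j|/2$. By (3),

$$w_j(Y_{j-1})\le\varepsilon\beta|X_j|=\alpha|X_j|/4.$$

Lemma 4 thus gives $W\subseteq Y'$ such that $Y_{j-1}\cup W$ is a leaf set and $|W|\ge\alpha|X_j|/4$. Consider the linear program

$$\begin{cases}\max\ \sum_{v\in W}\xi_v\\ \text{subject to:}\\ \quad\sum_{v\in W}w_k(v)\,\xi_v\le\varepsilon\,w_k(W),&k=j+1,\ldots,L,\\ \quad0\le\xi_v\le1,&v\in W.\end{cases}$$

The point with all coordinates equal to $\varepsilon$ is feasible. An optimal extreme point has at most $L-j$ fractional coordinates, the fact which underlies the rounding method of Beck and Fiala (1981). Let $W'$ be the set of its coordinates equal to 1. Then

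$$|W'|\ge\varepsilon|W|-L\ge\gamma|X_j|-L.$$

The set $Y_j=Y_{j-1}\cup W'$ is a leaf set. It satisfies (3) because $W\subseteq X_j\setminus X_{j-1}$. Finally take $Y=Y_L$. ∎

**Theorem 3** *For every $h$ there is $c>0$ with the following property. For every 3-connected $H$ without a $K_h$ minor and every $D$, there are spanning trees $\hat H$ and $\hat H'$ such that, for all $s$,*

$$m_{\hat H}(s)\ge c\,t(s)-\log_2N\qquad\text{and}\qquad m_{\hat H'}(s)\ge c\,t(s)\,\frac{\log\log N}{\log N}.$$

**Proof:** For $\hat H$, apply Proposition 5 to the prefixes of sizes $2^j$, $1\le j\le\log_2N$. If $t(s)\ge2$, then $X(s)$ contains one of them of size at least $t(s)/2$, and (2) gives $m_{\hat H}(s)\ge\gamma t(s)/2-\log_2N$. This bound is trivial if $t(s)\le1$.

For $\hat H'$, let $\lambda$ be the least positive integer with $\lambda^\lambda\ge N$, so that $\lambda=\Theta(\log N/\log\log N)$. Let $b=\lceil2/\gamma\rceil$. Apply Proposition 5 to the prefixes of sizes $b\lambda^j\le N$, $j\ge1$. There are at most $\lambda$ of them; if there are none, take $Y=\emptyset$. The $j$-th prefix contains at least $2\lambda^j-\lambda\ge\lambda^j$ vertices of $Y$. So if $b\lambda^j\le t(s)<b\lambda^{j+1}$ with $j\ge1$, then $m_{\hat H'}(s)\ge t(s)/(b\lambda)$. If $t(s)<b\lambda$, the same inequality holds because $m_{\hat H'}(s)\ge1$. ∎

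For fixed $h$, both trees can be found in polynomial time. Indeed, each rerouting in Lemma 3 enlarges $K$, and $Q_0,Q_1$ can be coloured greedily with $\delta+1$ colours.

### 6.2 Matching lower bounds

**Theorem 4** *Each of the following holds, for all large $N$, for some 3-connected planar graph $H$ with $N$ vertices and some chained $D$.*

*(a) $\rho_1(H,D)\ge(\frac12-o(1))\log N/\log\log N$.*

*(b) For a given constant $c\in(0,1]$, every spanning tree $\hat H$ has a threshold $s$ with $m_{\hat H}(s)\le c\,t(s)-c'\log N$, where $c'>0$ depends only on $c$.*

**Proof:** Let $p\ge4$ and $\lambda\ge2$ be integers, and put $n_j=p\lambda^{j-1}(\lambda-1)$. Divide a cycle into consecutive disjoint paths $\Pi_1,\ldots,\Pi_p$, where $\Pi_j$ has $2n_j+1$ vertices. Add a *hub* $y_j$ adjacent to all of $\Pi_j$, and a centre $o$ adjacent to all hubs. The result is a plane tree without vertices of degree two, together with a cycle through its leaves. Such a graph is planar and 3-connected (Halin 1971). It has $2p\lambda^p+1$ vertices.

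Let $R_j$ consist of the $n_j$ vertices in even positions on $\Pi_j$. Put $X_0=\{y_1,\ldots,y_p\}$ and $X_j=X_{j-1}\cup R_j$, so that $|X_j|=p\lambda^j$. Any larger $N$ is reached by prolonging $\Pi_p$ with vertices adjacent to $y_p$ and belonging to no $X_j$.

Take $D$ and $s_0,\ldots,s_p$ from Proposition 2. Deleting all hubs but one leaves $H$ connected, and so does deleting $R_j$. Therefore

$$m(s_0)\ge p,\qquad m(s_j)\ge1+n_j\quad(j\ge1).$$

Consider any spanning tree $\hat H$. If $Y_0(\hat H)$ is empty, then

$$m_{\hat H}(s_0)=1.\tag{4}$$

Otherwise some hub $y_j$ belongs to $Y_0(\hat H)$, and hence to $Y_j(\hat H)$. Then $Y_j(\hat H)$ contains at most one vertex of $R_j$. Indeed, two of them together with $y_j$ would separate from $o$ a vertex in odd position between them. So

$$m_{\hat H}(s_j)\le p\lambda^{j-1}+2.\tag{5}$$

For (a), take $\lambda=p$, with $p$ as large as possible subject to $2p^{p+1}+1\le N$. Then $p=(1+o(1))\log N/\log\log N$. In case (4) the loss is at least $p$. In case (5) it is at least $(1+p^j(p-1))/(p^j+2)\ge p/2$.

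For (b), take $\lambda=\lceil4/c\rceil$, with $p$ as large as possible subject to $2p\lambda^p+1\le N$. Then $p=\Theta(\log N)$. The difference $c\,t(s)-m_{\hat H}(s)$ equals $cp-1$ in case (4), and is at least $3p-2$ in case (5). ∎

By (1) and Theorems 3 and 4, the largest value of $\rho_1(H,D)$ over 3-connected planar graphs and chained dissimilarities is $\Theta(\log N/\log\log N)$.

## 7 Conclusions

Connectivity constraints destroy the nesting of maximum split partitions. In general a bounded number of dendrograms loses a power of $N$ in the number of clusters. For the outliers of a 3-connected planar map, the worst-case loss is of order $\log N/\log\log N$ with one dendrogram and at most 32 with two. By Proposition 1, the lower bound applies to every method which returns one connected hierarchy, including PATHTREE, DISTREE and contiguity-constrained agglomeration. A second tree removes this unbounded loss without changing the order of the computing time.

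The constant 32 has not been optimized, and the best constant for two trees remains open. So does the exact number of trees needed for graphs without a $K_h$ minor, which Theorem 2 places between $h/2-2$ and $2\chi_h$.

## References

[1] A. Arutyunova and H. Röglin. The price of hierarchical clustering. In *Proceedings of the 30th European Symposium on Algorithms*, 2022.

[2] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[3] P. Bradshaw, T. Masařík, J. Novotná, and L. Stacho. Robust connectivity of graphs on surfaces. *SIAM Journal on Discrete Mathematics*, 36, 2022.

[4] P. Bradshaw, T. Masařík, and L. Stacho. Flexible list colorings in graphs with special degeneracy conditions. *Journal of Graph Theory*, 101, 2022.

[5] K. Censor-Hillel, M. Ghaffari, and F. Kuhn. A new perspective on vertex connectivity. In *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, pages 546–561, 2014.

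[6] S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *Journal of Computer and System Sciences*, 70:555–569, 2005.

[7] M. Delattre and P. Hansen. Bicriterion cluster analysis. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 2(4):277–291, 1980.

[8] M. Delcourt and L. Postle. Reducing linear Hadwiger's conjecture to coloring small graphs. *Journal of the American Mathematical Society*, 38, 2025.

[9] P. Duchet and H. Meyniel. On Hadwiger's number and the stability number. *Annals of Discrete Mathematics*, 13:71–73, 1982.

[10] A. Ene, N. Korula, and A. Vakilian. Connected domatic packings in node-capacitated graphs. arXiv:1305.4308, 2013.

[11] J. Gajarský *et al.* Kernelization using structural parameters on sparse graph classes. *Journal of Computer and System Sciences*, 84:219–242, 2017.

[12] R. Halin. Studies on minimally $n$-connected graphs. In *Combinatorial Mathematics and its Applications*, pages 129–136. Academic Press, 1971.

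[13] P. Hansen, B. Jaumard, C. Meyer, B. Simeone, and V. Doring. Maximum split clustering under connectivity constraints. *Journal of Classification*, 20:143–180, 2003.

[14] W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen*, 174:265–268, 1967.

[15] M. Maravalle and B. Simeone. A spanning tree heuristic for regional clustering. *Communications in Statistics - Theory and Methods*, 24:625–639, 1995.

[16] B. Reed and P. Seymour. Fractional colouring and Hadwiger's conjecture. *Journal of Combinatorial Theory, Series B*, 74:147–152, 1998.

[17] W. T. Tutte. How to draw a graph. *Proceedings of the London Mathematical Society*, 13:743–767, 1963.
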